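# The Bellman Oracle Complexity of Multichain Robust Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning algorithms for robust average-reward Markov decision processes typically access the ambiguity sets only through the robust Bellman operator. We determine how many evaluations of this operator are needed to compute the state-dependent optimal gain. Consider $n$-state models with compact $(s,a)$-rectangular ambiguity and a gain-bias certificate of size $H$. For all sufficiently large $H$, accuracy $\epsilon$ costs a deterministic algorithm
$$\Theta\big(n\,[\log\log H+\log(1/\epsilon)]\big)$$
evaluations, with universal constants. The upper bound uses only the signs of Bellman residuals and does not depend on the number of actions or the shape of the ambiguity sets. The lower bound $\Omega(n\log\log H)$ also holds for randomized algorithms that observe greedy actions and worst-case rows. In particular, no budget depending only on $n$ and $\epsilon$ suffices, even for evaluating one policy on six states. Without knowledge of the certificate, our algorithm converges geometrically whenever the affine defect decays at least logarithmically. This includes the known examples on which shifted Halpern planning has arbitrarily small algebraic exponents.

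## 1 Introduction

A robust Markov decision process (MDP) replaces each transition row by a set of plausible rows and evaluates a controller against the least favorable choice [1, 2]. These sets may be curved or have very many vertices. Algorithms therefore tend to use them through one subroutine, the robust Bellman operator $T$, and the number of calls to $T$ is a natural measure of planning effort.

Under the average-reward criterion, rare transitions can determine the answer. A state that leaks into a better recurrent class with probability $1/H$ has the gain of that class and a bias of order $H$. Value iteration needs order $H/\epsilon$ steps to estimate this gain within $\epsilon$. For a nominal chain, the delay is avoidable: $T$ is affine, so $n+1$ calls reveal the whole model. An ambiguity set, however, can contain relevant rows on every time scale, and fast rows can conceal slow ones.

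Existing work gives two kinds of upper bounds. Wang and Atia [3] develop a vector gain-bias certificate $(g,h)$ for multichain robust MDPs and analyze the shifted Halpern iteration of [4] through it. Their budget depends on $\|h\|_\infty$ and on an affine defect $\omega_h$, and it is of order at least $\|h\|_\infty/\epsilon$. They also construct three-state models on which their gain estimator has arbitrarily small algebraic exponents, and they note that this does not bound other algorithms [3, Proposition G.3]. Alternatively, one can discount and apply the contraction solver of Chen, Li, and Yannakakis [5], which takes $O(n\log(H/\epsilon))$ calls. Neither approach settles the underlying question: *how many Bellman evaluations does the vector gain require, and how must this number grow with the size of its certificate?* We answer it up to universal constants for large certificates.

**Planning with a doubly logarithmic budget.** We compute the whole gain vector with $O(n\log(n\log H/\epsilon))$ calls. The algorithm searches over vectors whose sorted gaps are stored to fixed relative precision. Each call removes a quarter of the remaining conflicts between lower and upper candidates. The same calls supply a controller (Section 4).

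**The doubly logarithmic cost is unavoidable and scales with the number of states.** We construct polytopic models that require $\Omega(n\log\log H)$ calls at constant accuracy, even with randomization. One call returns $n$ exact real numbers, yet these models force $\Omega(n)$ searches over time scales to be performed one after another (Section 5.1).

**A matching cost for accuracy.** A second construction forces $\Omega(n\log(1/\epsilon))$ deterministic calls. Together, the three bounds determine the complexity in all three parameters (Section 5.2).

*Roadmap.* Section 2 defines the oracle model. Section 3 states the complexity theorem and explains why a bound on the certificate must be supplied. Sections 4 and 5 give the upper and lower bounds. The appendices discuss related work and contain the complete proofs.

## 2 Problem Formulation and Preliminaries

The state space is $S=\{1,\dots,n\}$. Each state has a finite action set $A(i)$, rewards $r_{ia}\in[0,1]$, and nonempty compact row sets $\mathcal U_{ia}\subseteq\Delta(S)$. Nature chooses its row after seeing the action, so
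$$(Tx)_i=\max_{a\in A(i)}\min_{p\in\mathcal U_{ia}}\{r_{ia}+p^\top x\}.$$
Norms are supremum norms, vector inequalities are componentwise, and $\operatorname{sp}(x):=\max_i x_i-\min_i x_i$. We call $p^\top x-x_i$ the *drift* of row $p$ at state $i$.

**Gains.** A deterministic stationary controller $\pi$ and a selector $q\in\prod_{i,a}\mathcal U_{ia}$ induce a reward vector $r^\pi$ and a stochastic matrix $P^{\pi,q}$. Writing $P^\infty$ for the Cesàro limit of $P$, set
$$g^\pi:=\inf_q\,(P^{\pi,q})^\infty r^\pi,\qquad g^\star:=\max_\pi g^\pi. \tag{1}$$
These are also the values against history-dependent opponents; see [6] and [3, Theorems 3.1–3.2].

**Certificates.** Let $\widehat T$ be $T$ with zero rewards. When $g=\widehat Tg$, let $L_g$ be $T$ restricted to the actions and rows that are optimal in $\widehat Tg$. A *certificate* is a finite solution of $g=\widehat Tg$, $g+h=L_gh$. Define the affine defect
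$$\omega_h(t):=\|T(h+tg)-h-(t+1)g\|.$$
A pair $(g,h)$ is a certificate if and only if $\omega_h(t)\to0$, and then $g=g^\star$ [3, Lemma E.1 and Theorem 4.1]. If all row sets are polytopes, some pair has $\omega_h(t)=0$ for all large $t$ [7].

**Discounted values.** For a horizon $\tau\ge3$, put $F(x):=Tx-(1+1/\tau)x$. The map $\frac{\tau}{\tau+1}T$ is a monotone contraction. Hence $F$ has a unique zero $x_\tau$, and
$$\|x-x_\tau\|\le\tau\|F(x)\|,\qquad F(x)\ge0\ \Longrightarrow\ x\le x_\tau. \tag{2}$$
Set $x_\tau^{\pi,q}:=((1+1/\tau)I-P^{\pi,q})^{-1}r^\pi\in[0,\tau]^S$ and $x_\tau^\pi:=\min_qx_\tau^{\pi,q}$. Then $x_\tau=\max_\pi x_\tau^\pi$, and both extrema are attained simultaneously at all states [1, 2].

**Oracle model.** A call submits any $x\in\mathbb R^S$ and receives $Tx$ exactly. Computation between calls is unrestricted. Let $\mathcal M(n,H,\epsilon)$ be the class of $n$-state models having a certificate with
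$$\|h\|\le H,\qquad \omega_h(t)\le\epsilon/4\quad\text{for all }t\ge H.$$
Every model with a certificate belongs to this class once $H$ is large. Let $Q(n,H,\epsilon)$ be the least worst-case number of calls with which a deterministic algorithm returns $\widehat g$ satisfying $\|\widehat g-g^\star\|\le\epsilon$ throughout the class.

## 3 Exact oracle complexity

**Theorem 3.1 (Oracle complexity of the vector gain).** *There are universal constants $c,C>0$ such that, for all $0<\epsilon<1/4$ and $H\ge3$,*
$$Q(n,H,\epsilon)\le Cn\log\frac{n\log H}{\epsilon}.$$
*If $n\ge6$ and $\log H\ge n^8\log^2(1/\epsilon)$, then*
$$cn\Big(\log\log H+\log\frac1\epsilon\Big)\le Q(n,H,\epsilon)\le Cn\Big(\log\log H+\log\frac1\epsilon\Big).$$

Some condition on $H$ is needed for the lower bound, because iterating the discounted operator has a budget independent of $n$. The next result shows that prior information such as $H$ cannot be replaced by a stopping test.

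**Proposition 3.2.** *No deterministic algorithm halts with error less than $1/6$ on every three-state, one-action model that has a certificate.*

*Proof.* Take states $(1,2,3)$ with rewards $(1,0,1)$. State $2$ moves to $1$, and state $3$ is absorbing. Let $\mathcal U_1$ be the convex hull of $e_1$ and the rows $p_t:=(\frac12-t-t^2,\frac12+t,t^2)$, $0\le t\le\frac14$, which also appear in [3, Example 4]. For $g=(\frac23,\frac23,1)$, the gain-minimizing rows form the segment $[e_1,p_0]$, and $h=(0,-\frac23,0)$ completes a certificate.

If $p_0$ minimizes $p^\top x$ over $\mathcal U_1$, the derivative at $t=0$ gives $x_2\ge x_1$, so $e_1$ is also a minimizer. Thus every call has a minimizer in $\{e_1\}\cup\{p_t:t>0\}$. When the algorithm halts, replace $\mathcal U_1$ by the convex hull of $e_1$ and one such minimizer per call. This polytopic model gives the same answers. Each of its rows either equals $e_1$ or leaks to state $3$, so its gain at state $1$ is $1$. No output is within less than $1/6$ of both $2/3$ and $1$. ∎

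## 4 Planning by balanced gap search

Add a symbol $0$ to the state space, write $\bar S:=S\cup\{0\}$, and extend vectors by $x_0:=0$. Then
$$F_i(x)=\max_a\min_{p\in\mathcal U_{ia}}\Big\{r_{ia}+\sum_{j\in S}p_j(x_j-x_i)\Big\}+\frac{x_0-x_i}{\tau}. \tag{3}$$
Write $x\preceq_iy$ if $x_j-x_i\le y_j-y_i$ for all $j\in\bar S$. Equivalently, $i$ maximizes $x-y$ over $\bar S$. By (3),
$$x\preceq_iy\ \Longrightarrow\ F_i(x)\le F_i(y). \tag{4}$$

**Gap-rounded candidates.** Fix $0<\delta\le1/2$ and set
$$\eta:=\frac{\delta}{20n},\qquad \phi_\pm(s):=s\pm\eta(1+|s|).$$
Let $\mathcal G$ consist of $0$ and the numbers $(\eta/n)(1+\eta)^k\le2\tau$, $k=0,1,\dots$. Let $X$ be the set of vectors whose $n+1$ coordinates, once sorted, have all consecutive gaps in $\mathcal G$. Then $|X|\le(n+1)!\,|\mathcal G|^n$ and $|\mathcal G|\le2+2\eta^{-1}\log(2n\tau/\eta)$. Therefore
$$\log|X|=O\big(n\log(n\log\tau/\delta)\big). \tag{5}$$

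> **Algorithm 1: Balanced Gap Search**
>
> **Input:** $\tau\ge3$, $0<\delta\le1/2$, and the oracle $T$.
>
> **Initialize:** $X^-\gets X$, $X^+\gets X$, and $\mathcal R_i\gets\varnothing$ for $i\in S$.
>
> `Phase I: Conflict elimination.` While $\mathcal P:=\{(\ell,u)\in X^-\times X^+:\ell\not\le u\}$ is nonempty:
>
> 1. Call the oracle at a minimizer $c$ of
> $$\Phi(c):=\frac1{|\mathcal P|}\sum_{(\ell,u)\in\mathcal P}\Big[\max_{j\in\bar S}(\ell_j-c_j)+\max_{j\in\bar S}(c_j-u_j)\Big].$$
> 2. For each $i\in S$ with $F_i(c)<0$, delete from $X^-$ all $\ell$ with $\ell\preceq_ic$.
> 3. For each $i\in S$ with $F_i(c)\ge0$, delete from $X^+$ all $u$ with $c\preceq_iu$, and add $c$ to $\mathcal R_i$.
>
> `Phase II: Extraction.` Call $x\ge0$ *supported* if, for every $i\in S$, either $x_i=0$ or some $c\in\mathcal R_i$ satisfies $c_j-c_i\le\phi_+(x_j-x_i)$ for all $j\in\bar S$.
>
> 4. Choose a supported $x$ maximizing $\sum_ix_i$.
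> 5. Let $\pi(i)$ be greedy at a vector $c\in\mathcal R_i$ supporting $x$ at $i$, and arbitrary if there is none.
>
> **Output:** $\widehat g:=x/\tau$ and $\pi$.

The gain estimate uses only residual signs. The controller additionally uses the greedy actions found when evaluating $T$.

**Theorem 4.1.** *For every compact model, Algorithm 1 makes at most $C_0\,n\log(n\log\tau/\delta)$ calls, where $C_0$ is universal. Its outputs satisfy*
$$\|\widehat g-x_\tau/\tau\|\le\delta,\qquad \|x_\tau^\pi-x_\tau\|\le\delta\tau.$$

*Proof sketch.* Replacing each difference in (3) by its image under $\phi_-$ amounts to a small reward shift and small relative changes in the transition rates. These change the normalized value by $O(n\eta)$, independently of $\tau$. Rounding the gaps of the perturbed solution gives an exact subsolution of the original equation, which is never deleted. First-order optimality of $c$ ensures that every sign pattern removes a quarter of $\mathcal P$. Once no conflict remains, the surviving subsolution forces the maximal supported vector to be accurate. Appendix B gives the details. ∎

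Following [3], let $\Delta_A$ be the smallest positive value of $g_i^\star-\min_{p\in\mathcal U_{ia}}p^\top g^\star$, and let $\Delta_\Pi$ be the smallest positive value of $\|g^\star-g^\pi\|$. Empty minima are $+\infty$.

**Corollary 4.2 (Gain and controller).** *Let $(g^\star,h)$ be a certificate and put $e:=\delta+\omega_h(\tau)+2\|h\|/\tau$. Then $\|\widehat g-g^\star\|\le e$. If $2e+1/\tau<\Delta_A$, then $g^\pi\ge g^\star-e\mathbf 1$. If also $e<\Delta_\Pi$, then $g^\pi=g^\star$.*

**Corollary 4.3 (Geometric convergence without instance constants).** *For a budget $N\ge4C_0n\log(2n)$, run Algorithm 1 with $\delta:=\exp(-N/(4C_0n))$ and $\tau:=\exp(1/\delta)$. It makes at most $N$ calls. On every model with a certificate, $\widehat g\to g^\star$ and $\pi$ is optimal for all large $N$. If $\omega_h(t)\le B/\log t$ for $t\ge3$, then*
$$\|\widehat g-g^\star\|\le(1+B+2\|h\|)\exp\big(-N/(4C_0n)\big).$$

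**Remark 1.** The models of [3, Proposition G.3] have $\omega_h(t)=O(t^{-1/(k-1)})$, and the gain estimator there has error $\Theta(N^{-1/(k-1)})$. On all of these models, Corollary 4.3 gives geometric convergence at a rate independent of $k$.

## 5 Lower bounds

Both lower bounds use polytopic models with a certificate satisfying $\|h\|\le H$ and $\omega_h(t)=0$ for all $t\ge0$.

### 5.1 The cost of a large bias

**Theorem 5.1.** *Let $n\ge6$, $\epsilon<1/4$, and $\log H\ge n^8$. Suppose a randomized algorithm makes at most $N$ calls and is $\epsilon$-accurate with probability at least $9/10$ on every model in $\mathcal M(n,H,\epsilon)$. Then $N\ge c\,n\log\log H$ for a universal $c>0$. For $n=6$, this holds even with one action per state.*

*Proof sketch.* We give nature a ladder of rows in which better exit odds come at lower speed. A call then reveals the position of the best rung only through a bounded number of comparisons. Two opposed ladders encode a bit in the gain, and reading it requires locating one of $(\log H)^{\Omega(1)}$ rungs.

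To prevent parallel searches, we arrange $\Omega(n)$ such stages in a binary tree of instances. The bits of the earlier stages select the relevant instance at the next stage. The controller's maximum ensures that each call consults only one path of the tree. Appendix D gives the construction. ∎

**Remark 2 (Stronger oracles).** Theorem 5.1 remains valid if each call also reports a greedy action and a minimizing row at every state, with ties resolved by the oracle. It also remains valid if the maps $\widehat T$ and $L_g$ can be called. See Appendix D.3.

### 5.2 The cost of accuracy

**Theorem 5.2.** *If $n\ge6$, $\epsilon\le n^{-20}$, and $\log H\ge n^2\log^2(1/\epsilon)$, then $Q(n,H,\epsilon)>\frac1{17}n\log(1/\epsilon)$.*

*Proof sketch.* An adversary maintains a grid of possible gain vectors. For each call, it chooses drift signs that are compatible with a constant fraction of them, in an amortized sense. It realizes these signs by actions and rows much slower than all earlier ones, so previous answers are preserved. Two candidates survive, and either can be made the gain. Appendix E gives the details. ∎

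*Proof of Theorem 3.1.* For the upper bound, apply Theorem 4.1 and Corollary 4.2 with $\delta=\epsilon/2$ and $\tau=8H/\epsilon$. In the regime of the second assertion, $8\log n\le\log\log H$, so the term $\log n$ is absorbed. If $\epsilon\le n^{-20}$, the lower bound follows from Theorems 5.1 and 5.2 together. Otherwise $\log(1/\epsilon)\le\frac52\log\log H$, and Theorem 5.1 suffices. ∎

## 6 Conclusion

For large certificates, computing the multichain robust gain takes $\Theta(n[\log\log H+\log(1/\epsilon)])$ Bellman evaluations. Slow transients and slowly vanishing affine defects therefore cost far fewer evaluations than iterative planners spend on them, but their cost cannot be eliminated. **Limitations.** We count exact oracle calls. Algorithm 1 maintains candidate lists of size exponential in $n$, so it is not a polynomial-time method. The matching bounds require large $H$, and the hard models for growing $n$ have exponentially many actions. The accuracy term is proved optimal only for deterministic algorithms.

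## References

[1] G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.

[2] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.

[3] Y. Wang and G. Atia. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792, 2026.

[4] M. Zurek and Y. Chen. Faster fixed-point methods for multichain MDPs. 2025.

[5] X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. STOC 2024; revised version, 2025. See also their arXiv:2611.01302.

[6] J. Grand-Clément, M. Petrik, and N. Vieille. Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618.

[7] E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.*, 1980.

[8] X. Allamigeon, S. Gaubert, R. D. Katz, and M. Skomra. Universal complexity bounds based on value iteration for stochastic mean payoff games and entropy games. arXiv:2206.09044.

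[9] J. Lee and E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. ICLR 2025.

[10] L. Heck, K. Phalakarn, Y. C. Tsai, S. Akshay, and S. Junges. Solving undiscounted robust MDPs with general uncertainty sets. arXiv:2612.07599, 2026.

[11] A. Comăneci and M. Joswig. Tropical medians by transportation. *Math. Program.*, 2024.

[12] D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. NIPS 2010.

[13] Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196, 2026.

[14] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.

[16] E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.*, 2003.

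[17] S. K. S. Frederiksen and P. B. Miltersen. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. ISAAC 2013.

[18] A. Asadi and K. Chatterjee. The computational complexity of concurrent stochastic games: Exact value and approximation. arXiv:2611.30447, 2026.

[19] Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

[20] S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 1982.

---

**Appendix organization.** Appendix A discusses related work. Appendix B proves the upper bounds. Appendix C collects two tools used in Appendices D and E, which prove the lower bounds. Auxiliary notation is local to each appendix.

## A Related work

**Average-reward planning.** Value-iteration bounds that are linear in a bias norm appear in [3, 4, 8]. The lower bounds of [9] concern methods satisfying a span condition, with state spaces that grow with the budget. Our lower bounds allow arbitrary calls at a fixed number of states. Heck et al. [10] obtain a stopping rule for nonnegative total rewards using only row minimization. Proposition 3.2 shows that this access does not suffice for average rewards.

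**Fixed-point query complexity.** The strategy of shrinking a finite candidate set through balanced queries is due to [5], whose revised version is linear in the dimension. We apply it to gap-rounded vectors and balance conflicting pairs. The objective $\Phi$ is a two-sided variant of the tropical median [11], and counting conflicting pairs parallels the edge-cutting method of [12].

For general $\ell_\infty$-nonexpansive maps in dimension $d$, [13] proves a randomized lower bound $\Omega(d\log(1/\epsilon)/\log d)$ at high accuracy. That result concerns residuals and does not address gains of Bellman operators with bounded rewards. Appendix E follows the resisting-oracle method of [14].

**Relative perturbations.** Markov chains and stochastic games are known to be stable under relative changes of their transition probabilities [15, 16], and Lemma B.2 rests on this principle. Floating-point strategies have been used to handle doubly exponential time scales in explicitly given concurrent games [17, 18], and [19] approximates the values of such games in polynomial time. A doubly logarithmic upper bound is in keeping with that literature. Our contribution is the exact order in the oracle model, for arbitrary compact row sets, including the proof that this dependence is necessary.

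## B Proof of Theorem 4.1: balanced gap search

Define $F^\pm$ by replacing every difference $x_j-x_i$ in (3), including $j=0$, by $\phi_\pm(x_j-x_i)$. Write $F^{\pm,\pi}$ when the action at $i$ is fixed to $\pi(i)$.

### B.1 Rounding and relative perturbations

**Lemma B.1.** *For every $x\in[-2\tau,2\tau]^S$, there is $y\in X$ such that*
$$\phi_-(x_j-x_i)<y_j-y_i<\phi_+(x_j-x_i)\qquad(i,j\in\bar S).$$
*In particular, $F(y)\ge F^-(x)$ and $\|y-x\|\le3\eta\tau$.*

*Proof.* Sort the $n+1$ coordinates. Since $x_0=0$, every consecutive gap is at most $2\tau$. Round each gap down to $\mathcal G$ and rebuild the vector with $y_0=0$. A gap $a$ changes by less than $\eta/n+\eta a$. The absolute difference of two coordinates is a sum of at most $n$ consecutive gaps, which proves the display. The two consequences follow from (3) and from taking $i=0$. ∎

**Lemma B.2.**

*(i) If $F^{+,\pi}(x)\ge0$, then $x\le x_\tau^\pi+6n\eta\tau\mathbf 1$.*

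*(ii) There is $x^-$ with $F^-(x^-)=0$ and $x_\tau-6n\eta\tau\mathbf 1\le x^-\le x_\tau$.*

*Proof.* *Step 1: compare the linear systems.* Take weights $w_{ij}\ge0$ for $i\in S$, $j\in\bar S\setminus\{i\}$, with $w_{i0}>0$. Define the $n\times n$ matrix $A_w$ by $(A_wx)_i:=\sum_jw_{ij}(x_i-x_j)$. It is strictly diagonally dominant. By the all minors matrix tree theorem [20], its determinant and adjugate entries are homogeneous polynomials in $w$ with nonnegative coefficients, of degrees $n$ and $n-1$, respectively.

Consequently, if $w'_{ij}=\theta_{ij}w_{ij}$ with $|\theta_{ij}-1|\le\eta$, then, entrywise,
$$0\le\kappa^{-1}A_w^{-1}\le A_{w'}^{-1}\le\kappa A_w^{-1},\qquad \kappa:=\Big(\frac{1+\eta}{1-\eta}\Big)^n\le1+3n\eta\le1.15.$$
The bounds on $\kappa$ use $n\eta\le1/20$. For a pair $(\pi,q)$, take $w_{ij}=P^{\pi,q}_{ij}$ and $w_{i0}=1/\tau$. Then $A_w^{-1}r^\pi=x_\tau^{\pi,q}$ and $A_w^{-1}\mathbf 1=\tau\mathbf 1$. At a fixed $x$, we have
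$$\phi_\pm(x_j-x_i)=\theta_{ij}(x_j-x_i)\pm\eta,\qquad \theta_{ij}:=1\pm\eta\operatorname{sgn}(x_j-x_i).$$

*Step 2: prove (i).* Let $q$ attain $x_\tau^\pi$. Its rows are feasible in $F^{+,\pi}(x)$, so $A_{w'}x\le r^\pi+2\eta\mathbf 1$. Hence
$$x\le\kappa(x_\tau^\pi+2\eta\tau\mathbf 1)\le x_\tau^\pi+6n\eta\tau\mathbf 1.$$

*Step 3: prove (ii).* With the action and row fixed, each coordinate of $x\mapsto x+F^-(x)/4$ is piecewise affine. Its gradients are nonnegative, with sum at most $1-(1-\eta)/(4\tau)$. Taking minima and maxima therefore gives a contraction, whose fixed point $x^-$ satisfies $F^-(x^-)=0$. Since $F\ge F^-$, (2) gives $x^-\le x_\tau$.

Let $\pi$ attain $x_\tau$, and let $q$ attain the minima in $F^{-,\pi}(x^-)\le0$. Then $A_{w'}x^-\ge r^\pi-2\eta\mathbf 1$. Since $x_\tau^{\pi,q}\ge x_\tau$,
$$x^-\ge\kappa^{-1}x_\tau-2\kappa\eta\tau\mathbf 1\ge x_\tau-6n\eta\tau\mathbf 1.\qquad∎$$

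### B.2 Progress of one call

**Lemma B.3.** *Each call in Phase I removes at least a quarter of $\mathcal P$.*

*Proof.* On $\mathbb R^{\bar S}$, the function $\Phi$ is convex, piecewise affine, and invariant under adding constants. Taking $j=0$ in both maxima shows that it is nonnegative. It therefore has a global minimizer with $c_0=0$.

Let $\mathbb E$ denote the average over $\mathcal P$. The condition $0\in\partial\Phi(c)$ assigns to each pair $(\ell,u)$ two probability vectors: $\alpha$ supported on $\arg\max(\ell-c)$ and $\beta$ supported on $\arg\max(c-u)$. They satisfy $\mathbb E\alpha=\mathbb E\beta=:\mu$.

If $\alpha_0>0$, then $\ell\le c$. If $\beta_0>0$, then $c\le u$. These cannot both hold for a pair in $\mathcal P$. Hence $2\mu_0=\mathbb E(\alpha_0+\beta_0)\le1$, and $\mu(S)\ge1/2$.

Let $I:=\{i\in S:F_i(c)<0\}$. A pair loses its lower member if $\alpha(I)>0$, and its upper member if $\beta(S\setminus I)>0$. The removed fraction is thus at least $\max\{\mu(I),\mu(S\setminus I)\}\ge1/4$. ∎

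### B.3 Completion of Theorem 4.1 and its corollaries

*Proof of Theorem 4.1.* Lemma B.3 bounds the number of calls by $1+2\log_{4/3}|X|$, and (5) gives the stated budget.

*Step 1: an accurate lower candidate survives.* Let $\ell$ be the rounding of $x^-$ given by Lemma B.1. Then $F(\ell)\ge0$, so (4) shows that $\ell$ is never deleted from $X^-$. Moreover, $\ell\ge x_\tau-9n\eta\tau\mathbf 1$.

*Step 2: supported vectors are nearly secured.* Let $x$ be supported, and choose $\pi$ as in line 5. If $c\in\mathcal R_i$ supports $x$ at $i$, then $F_i^{+,\pi}(x)\ge F_i(c)\ge0$. If $x_i=0$, all differences $x_j-x_i$ are nonnegative, and again $F_i^{+,\pi}(x)\ge0$. Lemma B.2(i) gives
$$x\le x_\tau^\pi+6n\eta\tau\mathbf 1\le x_\tau+6n\eta\tau\mathbf 1\le2\tau\mathbf 1. \tag{6}$$
The supported vectors form a closed set containing $0$. By (6) this set is compact, so line 4 is well defined.

*Step 3: the maximizer is accurate.* Let $x$ be the maximizer and $u$ its rounding. Suppose $u$ was deleted from $X^+$. Then some $i$ and $c\in\mathcal R_i$ satisfy
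$$c_j-c_i\le u_j-u_i<\phi_+(x_j-x_i)\qquad(j\in\bar S).$$
A small increase of $x_i$ preserves these inequalities. It also preserves support at every other state, because $\phi_+$ is increasing. This contradicts maximality.

Thus $u$ survives, and termination gives $\ell\le u$. Consequently $x\ge x_\tau-12n\eta\tau\mathbf 1$. Together with (6) and $18n\eta\le\delta$, this proves both estimates. ∎

*Proof of Corollary 4.2.* Write $g=g^\star$. We have $\|F(h+\tau g)\|\le\omega_h(\tau)+\|h\|/\tau$, so (2) gives $\|x_\tau/\tau-g\|\le\omega_h(\tau)+2\|h\|/\tau$. By Theorem 4.1, both $\widehat g$ and $v:=x_\tau^\pi/\tau$ lie within $e$ of $g$.

The rest follows the gain-active argument of [3, Theorem 6.1]. Every $P=P^{\pi,q}$ satisfies
$$r^\pi+(P-I)x_\tau^\pi\ge v.$$
Dividing by $\tau$ gives $Pv\ge v-\mathbf 1/\tau$, and hence $Pg\ge g-(2e+1/\tau)\mathbf 1$. If $2e+1/\tau<\Delta_A$, this forces $Pg\ge g$ for every $q$. Multiplying the display by $P^\infty$ now gives $P^\infty r^\pi\ge P^\infty g-e\mathbf 1\ge g-e\mathbf 1$. Apply (1) and the definition of $\Delta_\Pi$. ∎

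*Proof of Corollary 4.3.* The number of calls is at most $C_0n\log(n/\delta^2)=C_0n\log n+N/2\le N$. The other claims follow from Corollary 4.2, since $1/\tau\le\delta=1/\log\tau$ and $\omega_h(\tau)\to0$. ∎

## C Gains and certificates of the hard models

A *safety model* has two absorbing states $\mathsf G,\mathsf B$, reward $0$ at $\mathsf B$, and reward $1$ everywhere else. Write $\lambda(a):=a\,e_{\mathsf G}+(1-a)e_{\mathsf B}$ for a lottery over the absorbing states.

**Lemma C.1.** *In a safety model, let $v\in[0,1]^S$ satisfy $v_{\mathsf B}=0$, $v_{\mathsf G}=1$, and $\widehat Tv\ge v$. Suppose some selector $q$ satisfies $q_{ia}^\top v\le v_i$ for all $i,a$, and every chain $P^{\pi,q}$ reaches $\{\mathsf G,\mathsf B\}$ almost surely. Then $g^\star=v$.*

*Proof.* Let $\pi$ attain $\widehat Tv$. Every induced matrix satisfies $Pv\ge v$. Since $r\ge v$, we obtain $P^\infty r\ge P^\infty v\ge v$. Conversely, for any $\pi$ and $P=P^{\pi,q}$, absorption gives $P^\infty r=P^\infty v\le v$. Apply (1). ∎

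**Lemma C.2.** *Suppose every row set of a safety model is the convex hull of rows whose entries are multiples of $1/D$, for an integer $D$. Then it has a certificate with $\|h\|\le(2nD)^{2n}$ and $\omega_h(t)=0$ for all $t\ge0$.*

*Proof.* By [7], some pair satisfies $T(h+tg)=h+(t+1)g$ for large $t$. Finitely many affine functions of $t$ are eventually ordered. Hence fixed actions $\pi(i)$ and generating rows $q_{ia}$ attain all maxima and minima for large $t$. After adding a multiple of $g$ to $h$, this holds for all $t\ge0$. Thus
$$p^\top g\ge g_i,\qquad r_i+p^\top h\ge g_i+h_i\qquad\text{for each generating row $p$ of }\mathcal U_{i\pi(i)},$$
$$q_{ia}^\top g\le g_i,\qquad r_i+q_{ia}^\top h\le g_i+h_i\qquad\text{for each }a\in A(i).$$
Conversely, every solution of this linear system has zero defect for all $t\ge0$.

After multiplication by $D$, the system has $2n$ unknowns and integer data of magnitude at most $D$. A minimal face of its nonempty solution set is defined by a subsystem of equalities. Cramer's rule gives a point of that face with entries at most $(2n)!\,D^{2n}$ in magnitude. ∎

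## D Proof of Theorem 5.1: sequential searches over time scales

Set
$$m:=\Big\lfloor\frac{n-2}4\Big\rfloor,\qquad L:=\Big\lfloor\log_{18}\frac{\log H}{2n^4}\Big\rfloor,\qquad M:=3m^2\,18^L,\qquad K:=8m.$$
Since $\log H/(2n^4)\ge\frac12\sqrt{\log H}\ge648$, we have $mL=\Omega(n\log\log H)$. We show that $N\le mL/8$ calls do not suffice.

### D.1 Ladders and the hard distribution

Given a state $i$ and probability vectors $\mathsf u,\mathsf d$, define the *ladder rows*
$$p^{(j)}:=e_i+\frac{K^{2j}(\mathsf u-e_i)+K^j(\mathsf d-e_i)}{2K^{2M+2}},\qquad -M\le j\le M+1.$$
The ladder with threshold $\kappa$ consists of $e_i$ and the rows with $j\ge\kappa$. Let $\Lambda_i(x,\kappa)$ be its minimum drift at $x$. With $U:=\mathsf u^\top x-x_i$ and $W:=\mathsf d^\top x-x_i$, the drift of $p^{(j)}$ is a fixed positive multiple of
$$f(j):=K^j(K^jU+W). \tag{7}$$

**Lemma D.1.** *For each $x$, at most two integers $\kappa$ satisfy $\Lambda_i(x,\kappa)\ne\Lambda_i(x,\kappa+1)$.*

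*Proof.* Such a $\kappa$ has $f(\kappa)<0$ and $f(\kappa)<f(\kappa+1)$. With $z:=K^\kappa$, these inequalities say $zU+W<0<(K+1)zU+W$. Hence $U>0$, and $z$ lies in an open interval whose endpoints have ratio $K+1\le K^2$. This interval contains at most two powers of $K$. ∎

**Hidden data.** For every binary word $w$ of length less than $m$, independently draw a uniform bit $b_w$ and a uniform integer $\nu_w\in\{1,\dots,M\}$. Define the true word $w^\star\in\{0,1\}^m$ recursively by $w_k^\star:=b_{w^\star_{<k}}$, where $w_{<k}$ denotes the first $k-1$ letters.

**States.** We build a safety model. For each stage $k\le m$ and $b\in\{0,1\}$, there are states $s_{kb}$ and $s'_{kb}$. Any unused state moves to $\mathsf G$. Put $\alpha_k:=(k-1)/(4m)$. Each word $w$ of length $k-1$ specifies the following ladders.

| State | $\mathsf d$ | $\mathsf u$ | Threshold |
|---|---|---|---|
| $s_{kb}$ | $\lambda(\alpha_k)$ | $e_{s'_{kb}}$ | $\nu_w+1$ if $b=b_w$, and $\nu_w-1$ otherwise |
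| $s'_{kb}$ | $e_{s_{kb}}$ | $\lambda(1-\alpha_k)$ | $-\nu_w$ |

**Actions.** Each state of stage $k$ has two types of actions.

- For each $l<k$, action *check $l$* has row set $\operatorname{co}\{e_{s_{l0}},e_{s_{l1}}\}$.
- For each $w\in\{0,1\}^{k-1}$, the row set of action *word $w$* is the convex hull of the ladder specified by $w$ and the rows $e_{s_{lw_l}}$, $l<k$.

When $m=1$, every state has one action. All generating rows have entries that are multiples of $K^{-(4M+4)}$, and $K\le2n$. Lemma C.2 gives
$$\log\|h\|\le2n(4M+5)\log(2n)\le10n^2M\le2n^4\,18^L\le\log H.$$
Thus every realization belongs to $\mathcal M(n,H,\epsilon)$.

**Lemma D.2.** *We have $g^\star(s_{kb})\ge3/4$ if $b=w_k^\star$, and $g^\star(s_{kb})\le1/4$ otherwise.*

*Proof.* Fix $k,b$ and put $\nu:=\nu_{w^\star_{<k}}$. Let $\sigma:=1$ if $b=w_k^\star$, and $\sigma:=-1$ otherwise. Define $v$ so that the three consecutive gaps of
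$$\alpha_k<v(s_{kb})<v(s'_{kb})<1-\alpha_k$$
are proportional to $K^\sigma:K^{-\nu}:1$. Set $v_{\mathsf B}=0$, and $v=1$ at $\mathsf G$ and the unused states. Since $2/K=1/(4m)$,
$$v(s_{kb})\ge1-\alpha_{k+1}\ \text{ if }\sigma=1,\qquad v(s_{kb})\le\alpha_{k+1}\ \text{ if }\sigma=-1.$$
Call $s_{kb}$ *high* or *low* accordingly. All values at later stages lie between the low and high values of stage $k$.

Consider action *word $w^\star_{<k}$*. By (7), its threshold row has zero drift at $v$, and its other ladder rows have nonnegative drift. Its remaining rows lead to earlier high states. Hence $\widehat Tv\ge v$.

Let nature answer this action with the threshold row, which has positive absorption probability. Every other action contains a row leading to an earlier low state, and nature chooses that row. All selected drifts are nonpositive, and absorption is almost sure. Lemma C.1 gives $g^\star=v$. Finally, $\alpha_{k+1}\le1/4$. ∎

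### D.2 Information obtained by the algorithm

By averaging, it suffices to bound the success probability of a deterministic algorithm under this distribution. Extend it arbitrarily to inconsistent answers, keeping at most $N$ calls. By Lemma D.2, an accurate output determines $w_m^\star$. We may therefore regard the output as a guess of this bit.

*Step 1: one call consults one path.* For a call $x$, let $w(x)_l$ be the bit $b$ maximizing $x(s_{lb})$, with ties resolved to $0$. If a word $w$ differs from $w(x)$ at position $l$, then the score of *word $w$* is at most $1+\min_bx(s_{lb})$. This is the score of *check $l$*. Hence $Tx$ is determined by $x$ and the ladder minima of the $m$ words $w(x)_{<k}$. We say that the call *visits* these words.

*Step 2: a word's bit is hidden during its first $L$ visits.* Define an auxiliary run in which, during the first $L$ visits to each word $w$, its ladders are evaluated with $b_w$ replaced by $0$. Call such a visit to a stage-$k$ word *critical* if
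$$\Lambda_{s_{kb}}(x,\nu_w-1)\ne\Lambda_{s_{kb}}(x,\nu_w+1)\quad\text{for some }b.$$
If the auxiliary run has no critical visit, it coincides with the real run.

Fix $w$ and all hidden data other than $\nu_w$. Whether $w$ is ever visited is then determined. By Lemma D.1, for a fixed call, the four ladder minima at $w$ take at most $9$ joint values as $\nu_w$ varies. The call is critical for at most $8$ values of $\nu_w$. There are therefore at most $9^{j-1}$ possible calls at the $j$th visit, for $j\le L$. The conditional probability of a critical visit to $w$ is at most $8\sum_{j\le L}9^{j-1}/M<9^L/M$, and it is zero if $w$ is never visited.

At most $Nm$ words are visited. Summing over $w$, the two runs differ with probability at most $Nm\,9^L/M\le1/24$.

*Step 3: the searches are sequential.* In the auxiliary run, let $t_k$ be the index of the call making the $L$th visit to $w^\star_{<k}$, or $\infty$ if there is none. For $k<m$, let $Y_k$ indicate that $t_k<\infty$ and more than half of these $L$ calls also visit $w^\star_{<k+1}$.

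Flipping $b_{w^\star_{<k}}$ is a measure-preserving involution. It preserves the first $t_k$ calls and switches the true word to the other child of $w^\star_{<k}$. Each call visits at most one child, so $\mathbb EY_k\le1/2$.

Every visit to a child also visits its parent. If $t_m<\infty$, then all $t_k$ are finite, $t_1=L$, and $t_{k+1}-t_k\ge(1-Y_k)L/2$. Since $t_m\le mL/8$, this requires $\sum_kY_k>3m/4$. Markov's inequality gives $\Pr(t_m<\infty)\le2/3$.

*Step 4: bound the success probability.* On $\{t_m=\infty\}$, flipping $b_{w^\star_{<m}}$ preserves the entire auxiliary run and changes $w_m^\star$. The auxiliary guess is thus correct with probability at most $\frac23+\frac16$. The real guess is correct with probability at most $\frac56+\frac1{24}=\frac78<\frac9{10}$. This proves Theorem 5.1. ∎

### D.3 Stronger oracles

By Step 1, the oracle can always report a check action or *word $w(x)_{<k}$* as greedy. Within a ladder, let it report $e_i$ if $\Lambda_i=0$, and otherwise the largest index $j$ whose drift equals $\Lambda_i$. Resolve the remaining ties in a fixed order. These reports are functions of $x$ and the visited ladder minima, so the proof is unchanged.

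The hard family is finite and polytopic. Given $(g,h)$, there is therefore a known time after which $t\mapsto T(h+tg)$ is affine for every member. Two calls determine its slope $\widehat Tg$ and its intercept. When $\widehat Tg=g$, the intercept is $L_gh$ [3, Lemma E.1].

## E Proof of Theorem 5.2: a resisting Bellman oracle

Fix a deterministic algorithm with $N\le\frac1{17}n\log(1/\epsilon)$ calls. We construct two safety models that give the same answers and have distant gains. Constant calls have known answers in a safety model, so assume that exactly $N$ nonconstant calls are made.

Let $I:=S\setminus\{\mathsf G,\mathsf B\}$ and set
$$M:=\lfloor(2000\epsilon)^{-1/2}\rfloor,\quad \theta:=\frac1{100M},\quad \delta:=\frac1{800M^2},\quad \gamma:=\frac\delta4,\quad K:=2n^2.$$
A *candidate* is a vector $v$ with $v_{\mathsf B}=0$, $v_{\mathsf G}=1$, and $v_i\in\frac12+\delta\{1,\dots,M\}$ for $i\in I$. Distinct candidates are at distance at least $\delta>2\epsilon$. The assumptions give $M/K\ge\epsilon^{-1/2}/(100n^2)\ge\epsilon^{-1/4}$, and hence
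$$(M/K)^{n-3}\ge\epsilon^{-n/8}>8^N. \tag{8}$$

### E.1 Signs compatible with many candidates

Fix a call $c$. A sign $\sigma\in\{-1,1\}$ is *safe* at $i\in I$ for a candidate $v$ if some row $p$ satisfies
$$\sigma(p^\top c-c_i)\ge\gamma\operatorname{sp}(c),\qquad \sigma(p^\top v-v_i)=-\gamma, \tag{9}$$
has entries that are multiples of $\gamma^2$, and has positive mass on $\{\mathsf G,\mathsf B\}$. We call $p$ a *witness*.

For a nonempty candidate set $Z$, put $i,j\in I$ in the same *class* if $v_i-v_j$ is constant on $Z$. Let $k(Z)$ be the number of classes, and set $\Psi(Z):=|Z|K^{-k(Z)}$. If $k(Z)=1$, then $|Z|\le M$. Thus $\Psi(Z)>M/K$ implies $k(Z)\ge2$, and in particular $|Z|\ge2$.

**Lemma E.1.** *Suppose $\Psi(Z)>M/K$. For every nonconstant call $c$, there are signs $(\sigma_i)_{i\in I}$ and a subset $Z'\subseteq Z$ with $\Psi(Z')\ge\Psi(Z)/8$ such that each $\sigma_i$ is safe at $i$ for every $v\in Z'$.*

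*Proof.* Safety is unchanged by adding a constant to $c$ or multiplying it by a positive number. Normalize $c_{\mathsf B}=0$ and $\operatorname{sp}(c)=1$. Put $s:=c_{\mathsf G}\in[-1,1]$. For a candidate $v$, set $y:=c-sv$, so that $y_{\mathsf B}=y_{\mathsf G}=0$.

*Step 1: a sufficient condition for safety.* Sign $\sigma$ is safe at $i$ if
$$\sigma\big((1-\theta)y_j-y_i\big)\ge2\gamma\quad\text{for some }j\in I\cup\{\mathsf B\}. \tag{10}$$
For $j=\mathsf B$, take $p:=\lambda(v_i-\sigma\gamma)$. For $j\in I$, put mass $1-\theta$ on $j$, mass $\theta v_j+(v_i-v_j)-\sigma\gamma$ on $\mathsf G$, and the remainder on $\mathsf B$. The mass on $\mathsf G$ lies in $[0,\theta]$, because $|v_i-v_j|+\gamma\le M\delta=\theta/8$ and $\frac12\le v_j\le\frac34$.

All entries are multiples of $\gamma^2$. In both cases $p^\top v=v_i-\sigma\gamma$ and $p^\top y=(1-\theta)y_j$. Substituting $c=y+sv$ proves (9).

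*Step 2: calls far from the candidates.* Put $\bar y_i:=c_i-s/2$ and $Y:=\max_{i\in I}|\bar y_i|$. Every candidate has $|y_i-\bar y_i|\le M\delta$ on $I$. Suppose $Y\ge20M\delta$ and $\bar y_j=Y$ for some $j\in I$. The case $\bar y_j=-Y$ is symmetric.

If $\bar y_i\ge Y/4$, then $y_i\ge2\gamma$, so $-1$ satisfies (10) using $\mathsf B$. Otherwise,
$$(1-\theta)y_j-y_i\ge0.99\cdot0.95\,Y-0.3\,Y\ge2\gamma,$$
so $+1$ satisfies (10). These choices do not depend on $v$, and we take $Z'=Z$.

*Step 3: calls near the candidates.* Now suppose $Y<20M\delta$. Since $1=\operatorname{sp}(c)\le\max\{|s|,2Y\}$, we have $|s|=1$. Also $\theta|y_j|\le21\theta M\delta\le\delta/2$. By (10), sign $\sigma$ is therefore safe at $i$ whenever
$$\sigma(y_j-y_i)\ge\delta\quad\text{for some }j\in I. \tag{11}$$

Replace $Z$ by a nonempty subset maximizing $\Psi$. For $i,j$ in different classes, fixing $v_i-v_j$ reduces the number of classes. By maximality, each value of this difference is taken by at most $|Z|/K$ candidates. At most two of these values give $|y_i-y_j|<\delta$.

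A union bound over pairs shows that at least half of the candidates are *separated*: they satisfy $|y_i-y_j|\ge\delta$ whenever $i,j$ lie in different classes.

*Step 4: choose the signs.* For each class $C$, define
$$\operatorname{top}(C):=\{i\in C:y_i>\max_Cy-\delta\},\qquad \operatorname{bot}(C):=\{i\in C:y_i<\min_Cy+\delta\}.$$
These sets do not depend on $v\in Z$. Toss an independent fair coin for each class. On heads, assign $-1$ to $\operatorname{top}(C)$ and $+1$ to the rest of $C$. On tails, assign $+1$ to $\operatorname{bot}(C)$ and $-1$ to the rest.

Fix a separated candidate. Let $C^+$ and $C^-$ be the classes containing a maximizer and a minimizer of $y$ on $I$. By (11), $+1$ is safe outside $\operatorname{top}(C^+)$, and $-1$ is safe outside $\operatorname{bot}(C^-)$.

If $C^+\ne C^-$, heads for $C^+$ and tails for $C^-$ make all signs safe. If $C^+=C^-$, the existence of another class gives $\max_Iy-\min_Iy\ge2\delta$. The top and bottom sets are then disjoint, and either outcome makes all signs safe.

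Each separated candidate is thus retained with probability at least $1/4$. Some outcome retains a set $Z'$ with $|Z'|\ge|Z|/8$. Since $k(Z')\le k(Z)$, the lemma follows. ∎

### E.2 Realizing the answers by a robust MDP

*Step 1: choose signs and witnesses.* Let $Z_0$ contain all candidates, so that $\Psi(Z_0)=(M/K)^{n-2}$. At call $c^t$, apply Lemma E.1 to obtain $Z_t$ and signs $\sigma_{ti}$. By (8), $\Psi(Z_t)>M/K$ for all $t\le N$. Hence the lemma applies throughout, and $|Z_N|\ge2$. Let $R_{ti}$ consist of one witness at $i$ for each candidate in $Z_t$.

*Step 2: define the operator.* For $v\in Z_N$ and $i\in I$, set $E_{N+1,i}(x):=\gamma^{N+1}(\lambda(v_i)^\top x-x_i)$. Define backward
$$E_{ti}(x):=\begin{cases}\max\Big\{\gamma^t\min\limits_{p\in R_{ti}}(p^\top x-x_i),\ E_{t+1,i}(x)\Big\},&\sigma_{ti}=1,\\[2mm] \min\Big\{\gamma^t\max\limits_{p\in R_{ti}}(p^\top x-x_i),\ E_{t+1,i}(x)\Big\},&\sigma_{ti}=-1.\end{cases}$$
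Put $(T^vx)_i:=1+x_i+E_{1i}(x)$, with $\mathsf G,\mathsf B$ absorbing.

We have $|E_{t+1,i}(x)|\le\gamma^{t+1}\operatorname{sp}(x)$. By (9), the first entry in braces therefore attains the outer extremum at $x=c^t$. Thus $T^vc^t$ depends only on the choices made at the first $t$ calls. The adversary can return it at time $t$, and it is the same for every $v\in Z_N$.

*Step 3: identify the actions.* For a row $p$, write $p^{[t]}:=e_i+\gamma^t(p-e_i)$. We express each $E_{ti}$ as a maximum over actions of minimum drifts. Start with one action whose only row is $\lambda(v_i)^{[N+1]}$, and proceed backward.

- If $\sigma_{ti}=1$, add one action with rows $\{p^{[t]}:p\in R_{ti}\}$.
- If $\sigma_{ti}=-1$, replace each action by one copy for every $p\in R_{ti}$, and add the row $p^{[t]}$ to that copy.

Distributivity of minimum over maximum shows that this represents $E_{ti}$. Taking convex hulls makes $T^v$ the Bellman operator of a polytopic safety model.

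*Step 4: compute the gain.* The witness of $v$ belongs to every $R_{ti}$. At $x=v$, the first entry in braces is therefore negative when $\sigma_{ti}=1$ and positive when $\sigma_{ti}=-1$. Since $E_{N+1,i}(v)=0$, backward induction gives $E_{1i}(v)=0$. Hence $\widehat Tv=v$ in this model.

Every action contains either $\lambda(v_i)^{[N+1]}$ or the slowed witness of $v$ from a step with $\sigma_{ti}=1$. Both have nonpositive drift at $v$ and positive absorption probability. Lemma C.1 gives $g^\star=v$.

*Step 5: bound the certificate.* All generating rows have entries that are multiples of $\gamma^{N+3}$. We also have $1/\gamma\le2/\epsilon$, $2n\le1/\epsilon$, and $N+4\le\frac1{12}n\log(1/\epsilon)$. Lemma C.2 gives
$$\log\|h\|\le2n(N+4)\log(2/\epsilon)\le n^2\log^2(1/\epsilon)\le\log H.$$
Two distinct members of $Z_N$ now give models in $\mathcal M(n,H,\epsilon)$ with identical answers and gains more than $2\epsilon$ apart. The algorithm fails on at least one of them. ∎
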